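# Principal quantile regression without the linearity condition: the sharp order of the bias in every structural dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Principal quantile regression (PQR) is known to be unbiased for the central subspace under the linearity condition. The usual defence of this condition is that it nearly holds when the number $p$ of predictors is large. The general bounds available for that argument require a structural dimension $d=o(\log p)$. We drop the condition and determine the resulting bias. For any predictor distribution, we give an exact formula for the largest bias over all regressions. For every log-concave predictor and every $d\le p$, this worst-case bias is at most a universal constant times $\lambda\sqrt{d/p}$ on average over subspaces, where $\lambda$ is the cost parameter. A matching lower bound holds. Thus PQR is asymptotically unbiased for most subspaces throughout the range $d=o(p)$, although the departure from linearity can diverge in that range. We also give a bound for each individual subspace when the predictors are independent.

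**MSC 2020 subject classifications:** 62G08, 62H12, 60D05.
**Keywords and phrases:** Linearity condition, log-concave distribution, principal quantile regression, random projection, sufficient dimension reduction.

## 1. Introduction

### 1.1. Background on sufficient dimension reduction

Sufficient dimension reduction (SDR) replaces a predictor $X\in\mathbb R^p$ by a projection that keeps all of its information about a response $Y$. We work on the standardized scale, so that $EX=0$ and $\operatorname{cov}(X)=I$. Let $P$ be the orthogonal projection onto a $d$-dimensional subspace $\mathcal S$, and put $Q=I-P$. The model is
$$Y\perp X\mid PX. \tag{1.1}$$
The smallest such subspace, when there is one, is the central subspace.

Wang, Shin and Wu [25] introduced PQR to estimate this subspace from heteroscedastic data. Their Theorem 1 says that the population PQR slope lies in $\mathcal S$ if $E(X\mid PX)$ is linear. On the standardized scale this *linearity condition* reads
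$$m_{\mathcal S}:=E(QX\mid PX)=0 .$$
The argument goes back to Li and Duan [18]. It also supports the principal support vector machine [16] and its many variants [21]. Other estimators avoid the condition by local smoothing [14] or by modelling the conditional mean of the predictor [17], but they give up the single convex program that makes PQR attractive.

Linearity for all subspaces forces elliptical symmetry. For other predictors, [25] appeals to Hall and Li [12], who showed that $m_{\mathcal S}$ is small for most lines when $p$ is large. Leeb [15] extended this to second moments. Steinberger and Leeb [22] made the results quantitative: under moment and density assumptions, and for most $\mathcal S$, they bound $\Pr(|m_{\mathcal S}|>t)$ by $t^{-1}p^{-c}+Cd/\log p$. Their refinement for sub-Gaussian predictors also needs $d/\log p$ to be small.

### 1.2. Motivation

Bounds on the length of $m_{\mathcal S}$ cannot cover large $d$, as a simple example shows. Let $X_1+1,\dots,X_p+1$ be independent standard exponential variables, and let $\mathcal S$ be uniformly distributed and independent of $X$. Put $f_i=(PX)_i^2-P_{ii}$. Given $\mathcal S$, we have $E(X_jf_i)=2P_{ij}^2$ and $Ef_i^2\le 8P_{ii}^2$. The off-diagonal entries of $P$ have symmetric laws, and $P_{ii}$ is $\mathrm{Beta}\{d/2,(p-d)/2\}$. Hence
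$$E|m_{\mathcal S}|^2\ \ge\ \frac{\{E(f^\top QX)\}^2}{E|f|^2}\ \ge\ \frac{d(d+2)}{2(p+2)}\Big(\frac{p-d}{p+4}\Big)^2 .$$
So the departure from linearity diverges when $\sqrt p\ll d\le p/2$.

PQR nevertheless remains nearly unbiased for $d=o(p)$. We show that its bias is governed by the largest component of $m_{\mathcal S}$ in any one direction,
$$\delta(\mathcal S)^2=\max_{|v|=1}E(v^\top m_{\mathcal S})^2\ \le 1 .$$
Our main result is that $E\,\delta(\mathcal S)^2\le Cd/p$ for all log-concave predictors and all $d$.

Section 2 states the results and Section 3 concludes. The proofs are in the Appendix.

## 2. Linear principal quantile regression without linearity

### 2.1. The worst-case bias

Fix $\tau\in(0,1)$ and $\lambda>0$, and let $\rho_\tau(u)=u\{\tau-1(u<0)\}$. The PQR slope $\beta_{0,\tau}$ is obtained by minimizing
$$\Lambda_\tau(\alpha,\beta)=|\beta|^2+\lambda E\rho_\tau(Y-\alpha-\beta^\top X). \tag{2.1}$$
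This is criterion (2.2) of [25] after standardization. The distance of the slope from $\mathcal S$ is $|Q\beta_{0,\tau}|$. Define
$$\operatorname{bias}(\mathcal S)=\sup\{|Q\beta_{0,\tau}|:\ E|Y|<\infty,\ Y\text{ satisfies (1.1)}\}.$$
The supremum allows any link and any form of heteroscedasticity, and both may depend on $\mathcal S$.

**Theorem 1.** *For every standardized $X$ and every subspace $\mathcal S$,*
$$\operatorname{bias}(\mathcal S)=\frac\lambda2\max_{|v|=1}\min_{a\in\mathbb R}E\rho_\tau(v^\top m_{\mathcal S}-a)\ \le\ \frac\lambda2\sqrt{\tau(1-\tau)}\;\delta(\mathcal S). \tag{2.2}$$
*If $X$ has a density that is positive on an open set, the supremum is unchanged when restricted to responses whose central subspace is exactly $\mathcal S$.*

The case $m_{\mathcal S}=0$ is Theorem 1 of [25]. The equality also gives its converse: unbiasedness for all responses implies linearity.

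### 2.2. Log-concave predictors

A predictor is log-concave if its density is $e^{-\psi}$ with $\psi$ convex and possibly infinite. This class includes the uniform distribution on any convex body. It requires no symmetry, smoothness or independence.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $X\in\mathbb R^p$ be standardized and log-concave, let $1\le d\le p$, and let $\mathcal S$ be a uniformly distributed $d$-dimensional subspace. Then*
$$E\,\delta(\mathcal S)^2\le C\frac dp,\qquad\text{and hence}\qquad E\operatorname{bias}(\mathcal S)^2\le C\lambda^2\tau(1-\tau)\frac dp .$$

Since $\delta(\mathcal S)$ does not involve $Y$, $\tau$ or $\lambda$, one set of good subspaces serves all regressions and all tuning parameters. For these subspaces the angle between $\beta_{0,\tau}$ and $\mathcal S$ is small whenever $|\beta_{0,\tau}|/\lambda\gg\sqrt{d/p}$. The theorem also applies to least squares and sliced inverse regression, because (1.1) gives $|QE\{Xh(Y)\}|\le\delta(\mathcal S)\operatorname{sd}\{h(Y)\}$ for every square-integrable $h(Y)$.

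The order cannot be improved.

**Theorem 3.** *For the exponential predictors of Section 1.2 and $1\le d\le p/2$,*
$$E\operatorname{bias}(\mathcal S)\ge c\,\lambda\min(\tau,1-\tau)\sqrt{d/p},$$
*where $c>0$ is universal.*

So for fixed $\tau$ and $\lambda$, and $d\le p/2$, the expected bias vanishes uniformly over log-concave predictors if and only if $d/p\to0$.

The proof of Theorem 2 reveals $PX$ one coordinate at a time and follows the conditional covariance of $X$. This idea comes from localization [9, 10] and from the analysis of random linear estimation in [20]. Each step uses a Fourier computation with two copies of the predictor, in the tradition of [6, 12]. For large $d$ we exchange linear measurements for observations in Gaussian noise, as in the interpolation method of [4]. Here that comparison has to hold in the matrix order for the realized subspace, because the worst direction depends on $\mathcal S$. The constants rely on the recent proof of the Kannan–Lovász–Simonovits conjecture [5]; see also [3].

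### 2.3. Individual subspaces

Some averaging over $\mathcal S$ is necessary in Theorem 2. For exponential predictors, the line through $(1,2,0,\dots,0)^\top$ has a positive bias that does not depend on $p$. With independent coordinates, the good subspaces can be identified explicitly.

**Theorem 4.** *Let the standardized $X$ have independent coordinates. Suppose $X_i$ has an absolutely continuous density $f_i$ on $\mathbb R$, and that $\{f_i>0\}$ is an interval. Put*
$$s_i=-f_i'(X_i)/f_i(X_i),\qquad T_i=f_i(X_i)^{-1}\int_{X_i}^\infty uf_i(u)\,du .$$
*If $Es_i^2\le J$ and $\operatorname{var}(T_i)\le\sigma^2$ for all $i$, then every subspace with $\mu=\max_iP_{ii}<1$ satisfies*
$$\delta(\mathcal S)^2\le 2J\sigma^2\mu/(1-\mu).$$

Log-concavity is not needed here; Student variables with more than four degrees of freedom are allowed. The methods of [22] do not treat a fixed subspace together with a fixed distribution (see their Remark 2.3). Related bias bounds for single-index models appear in [2] and, through the Stein kernels $T_i$, in [11]. Theorem 4 places no restriction on the link or on $d$.

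### 2.4. Large sample properties

Let $\hat\beta_{n,\tau}$ be the sample PQR slope of [25], computed from $n$ independent observations. It minimizes the empirical version of (2.1), with $|\beta|^2$ replaced by $\beta^\top\hat\Sigma_n\beta$, where $\hat\Sigma_n$ is the sample covariance matrix.

**Corollary 1.** *In the setting of Theorem 2, let $p\to\infty$ and $p/n\to0$. Uniformly over integrable responses satisfying (1.1),*
$$|Q\hat\beta_{n,\tau}|=\lambda\,O_P\Big(\sqrt{\frac dp}+\frac{\sqrt p+\log n}{\sqrt n}\Big).$$

The bound on the bias is therefore of smaller order than the bound on the sampling error when $n\ll p^2/d$.

## 3. Conclusion

Over log-concave predictors, dropping the linearity condition costs PQR a worst-case bias of order exactly $\lambda\sqrt{d/p}$ on average over subspaces, for $d\le p/2$. The estimator needs no modification. These results concern bias only. They do not assert that the PQR slopes span the central subspace, and the constants in Theorem 2 have not been optimized.

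## Appendix

### Proof of Theorem 1

Let $\Xi$ be the set of mean-zero random variables with values in $[\tau-1,\tau]$. Each has variance at most $\tau(1-\tau)$. For integrable $W$,
$$\varrho(W):=\min_aE\rho_\tau(W-a)=\max_{\xi\in\Xi}E(\xi W).$$
Indeed, $\rho_\tau(u)\ge\xi u$ for $\xi\in[\tau-1,\tau]$. Equality is attained when $a$ is a $\tau$-quantile of $W$ and $\xi$ equals $\tau$ above $a$, $\tau-1$ below $a$, and a suitable constant at $a$. This identity gives the inequality in (2.2).

Put $\omega=\max_{|v|=1}\varrho(v^\top m_{\mathcal S})$. The slope $\beta=\beta_{0,\tau}$ minimizes $F(b)=|b|^2+\lambda\varrho(Y-b^\top X)$. By strong convexity, $F(P\beta)\ge F(\beta)+|Q\beta|^2$.

Let $\xi$ be the maximizer above for $W=Y-\beta^\top PX$. It is a function of $(Y,PX)$, so (1.1) gives $E(\xi QX)=E(\xi m_{\mathcal S})$. Therefore
$$F(\beta)\ge F(P\beta)+|Q\beta|^2-\lambda E(\xi\beta^\top m_{\mathcal S})\ge F(P\beta)+|Q\beta|^2-\lambda\omega|Q\beta| .$$
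Adding the two inequalities yields $|Q\beta|\le\lambda\omega/2$.

For the converse, choose $v$ and a function $\xi^*\in\Xi$ of $PX$ that attain $\omega$. Given $X$, let $\iota$ be Bernoulli with mean $\tau-\xi^*$. Set $Y=-L\iota$ and $\xi_0=\tau-\iota\in\Xi$. Taking $a=-L/2$ shows that
$$0\le\varrho(Y-b^\top X)-E\{\xi_0(Y-b^\top X)\}\le E(|b^\top X|-L/2)_+\le|b|^2/(2L).$$
As $L\to\infty$, the slope therefore converges to the minimizer of $|b|^2-\lambda b^\top E(\xi_0X)$, which is $\lambda E(\xi^*X)/2$. Its projection by $Q$ has length at least $\lambda\omega/2$.

Finally, add $\eta\arctan|PX|^2$ to $Y$. This changes $F$ uniformly by $O(\eta)$, and so changes the slope by $O(\sqrt\eta)$. For small $\eta>0$, $|PX|^2$ is a function of the new response, so it is a function of every sufficient projection. Under the density assumption, the range of such a projection must contain $\mathcal S$. ■

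### Preliminaries for Theorem 2

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_r$ for the operator, Frobenius and $L^r$ norms. Since $\delta\le1$, we may take $p$ larger than any universal constant.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $C_Mp^{-M}$ for every $M$. We write $\xi\prec\eta$ if $|\xi|\le p^a\eta$ w.o.p. for every $a>0$. All such statements are uniform in the distribution and the indices, so polynomially many of them can be combined.

Suppose the second moment of a variable is bounded by a power of $p$. By the Cauchy–Schwarz and Markov inequalities, a failure event then contributes $O(p^{-M})$ to its expectation, and w.o.p. to any of its conditional expectations. We call these contributions negligible.

We use the following known facts, in which $Z\in\mathbb R^n$ is standardized and log-concave.

* **(F1)** $\operatorname{var}f(Z)\le C_0E|\nabla f(Z)|^2$ for locally Lipschitz $f$, with $C_0$ universal [5, Theorem 1.1]. Consequently $\Pr(|Z|>\sqrt n+u)\le Ce^{-cu}$, and $\operatorname{var}(Z^\top GZ)\le4C_0\|G\|_F^2$.
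* **(F2)** The density of $Z$ is at most $C^n$. This is the functional form of the slicing theorem [13].
* **(F3)** A vector-valued polynomial $q$ of degree $k$ satisfies $\|q(Z)\|_r\le C_{k,r}\|q(Z)\|_2$ [8]. Hence $q(Z)\prec\|q(Z)\|_2$.
* **(F4)** Conditioning on linear measurements, exact or with Gaussian noise, preserves log-concavity. If the measurements include $tZ+N(0,tI)$, the conditional covariance is at most $t^{-1}I$ [7].
* **(F5)** The following hold for symmetric $p\times p$ matrices and $j\le p$ [23, 24].
  1. A centered Gaussian matrix $G$ satisfies $\|G\|\prec\|EG^2\|^{1/2}$.
  2. A sum of $j$ martingale differences of norm at most $R$ has norm $\prec R\sqrt j$. The same holds for vectors.
  3. Let $0\preceq W_k\preceq RI$ be an adapted sequence, and let $\bar W_k$ be the mean of $W_k$ given the past. Then $\sum_{k<j}W_k\preceq2\sum_{k<j}\bar W_k+RuI$ with probability at least $1-pe^{-u}$.

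Item 3 is the master tail bound of [23], used with the inequality $e^x\le1+2x$ on $[0,1]$. By truncation, items 2 and 3 remain valid up to negligible errors when the norm bounds hold only w.o.p. and the second moments are polynomially bounded.

One elementary bound is also needed. Let $g_1,g_2,\dots$ be $N(0,I_p)$ vectors, each independent of the past. Let $B_k$ be symmetric matrices with $\|B_k\|\le r$, determined before $g_{k+1}$ is drawn. Then for $d\le p$,
$$\Big\|\sum_{k<d}B_kg_{k+1}g_{k+1}^\top B_k\Big\|\le Cr^2p\quad\text{w.o.p.} \tag{A.1}$$
Indeed, $E\exp\{\sum_k(v^\top B_kg_{k+1})^2/(4r^2)\}\le2^{d/2}$ for each unit vector $v$, and the unit sphere has a $1/4$-net of size $9^p$.

In the next two lemmas, $n\le p$ and $\kappa_k$ is the $k$th cumulant tensor of $Z$. Square brackets denote contraction, and $h^k$ denotes $k$ copies of $h$. The vector $h\sim N(0,\Gamma)$ is independent of $Z$, with $\operatorname{tr}\Gamma=1$ and $\gamma=\|\Gamma\|\le p^{-0.9}$. Note that $\gamma\ge1/p$, $\|\Gamma\|_F\le\sqrt\gamma$ and $|h|^2-1\prec\sqrt\gamma$.

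**Lemma 1.** *For $k\ge1$, $\|\kappa_{k+1}[v]\|_F\le C_k|v|$, and so $\|\kappa_{k+1}\|_F\le C_k\sqrt p$. For a symmetric $k$-tensor $T$, possibly vector-valued,*
$$\|T[h^k]\|_r\le C_{k,r}\gamma\|T\|_F\quad(k\ge3),\qquad\|T[h^2]-T[\Gamma]\|_r\le C_r\gamma\|T\|_F\quad(k=2).$$

*Proof.* Cumulant bounds of this kind are known [5]; we give the short deduction from (F1). Let $L$ be the cumulant generating function of $Z$, and put
$$q_T(z)=\langle T,\nabla_\theta^k e^{\theta^\top z-L(\theta)}|_{\theta=0}\rangle .$$
Then $Eq_T(Z)=0$ and $\partial_vq_T=kq_{T[v]}$. Iterating (F1) gives $Eq_T(Z)^2\le C_0^k(k!)^2\|T\|_F^2$. Since $\langle T,\kappa_{k+1}[v]\rangle=E\{v^\top Z\,q_T(Z)\}$, the first claim follows.

The component of $T[h^k]$ in the $j$th Wiener chaos vanishes unless $k-j$ is even. It is obtained by contracting $(k-j)/2$ pairs of indices with $\Gamma$ and applying $\Gamma^{1/2}$ to the other $j$ indices. Its $L^2$ norm is thus at most $C_k\gamma^{(k+j)/4}\|T\|_F$. For $k\ge2$ we have $k+j\ge4$ unless $(k,j)=(2,0)$. Now apply (F3). ■

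Put $y=h^\top Z$. With $h$ held fixed, let $c_k(f)$ be the $k$th derivative at $w=0$ of $E\{f(Z)e^{wy}\}/Ee^{wy}$. Put $F(z)=(1,z,zz^\top)$, regarded as a Euclidean vector.

**Lemma 2.** *For every $M$ there are $K$ and $C$ such that, with probability at least $1-Cp^{-M}$, all polynomials $f=\langle b,F\rangle$ satisfy*
$$|E\{f(Z)\mid h,y\}-Ef(Z)|\le C(1+|y|)^K\sum_{k=1}^K|c_k(f)|+Cp^{-M}|b| .$$

*Proof.* Let $\pi_h$ be the density of $y$ given $h$, let $\varphi$ be the standard normal density, and let $H_k$ be the Hermite polynomials. Define
$$u(x)=\pi_h(x)E\{F(Z)\mid h,y=x\},\qquad u_K(x)=\varphi(x)\sum_{k=0}^K\frac{H_k(x)}{k!}E\{F(Z)H_k(y)\mid h\}.$$
We first show that for any $M'$, and $K$ large enough,
$$E\int|u-u_K|^2dx\le Cp^{-M'}. \tag{A.2}$$

The Fourier transform of $u-u_K$ is $E\{F(Z)R_t(Z)\mid h\}$, where
$$R_t(z)=e^{ith^\top z}-e^{-t^2/2}\sum_{k\le K}(it)^kH_k(h^\top z)/k! .$$
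Let $Z'$ be an independent copy of $Z$, and put
$$s=Z^\top\Gamma Z-1,\qquad s'=Z'^\top\Gamma Z'-1,\qquad c=Z^\top\Gamma Z'.$$
By (F1) and (F3), $\eta=|s|+|s'|+|c|\le p^{-0.4}$ w.o.p. Integrating over $h$ alone,
$$E_h\big(e^{wh^\top Z-w^2/2}\,e^{w'h^\top Z'-w'^2/2}\big)=\exp(sw^2/2+s'w'^2/2+cww').$$
So $E_h\{R_t(Z)\overline{R_t(Z')}\}$ equals $e^{-t^2}$ times the sum of those Taylor terms on the right whose degree exceeds $K$ in both variables, evaluated at $(w,w')=(it,-it)$. When $\eta\le1$, its modulus is at most
$$e^{-t^2}\sum_{j>K}(t^2\eta)^j/j!\le\eta^K.$$
In all cases $E_h|R_t(z)|^2\le C_K(1+|z|)^{2K}$. It follows that $E|\hat u(t)-\hat u_K(t)|^2\le C_Kp^{2-0.4K}$ for every $t$. This handles $|t|\le\ell:=\log p$.

On $|t|>\ell$, the contribution of $\hat u_K$ is negligible because of its factor $e^{-t^2/2}$. For $\hat u$, put $\Delta=(Z-Z')^\top\Gamma(Z-Z')=2+s+s'-2c$. Then
$$\int_{|t|>\ell}E|\hat u(t)|^2dt=\int_{|t|>\ell}E\{\langle F(Z),F(Z')\rangle e^{-t^2\Delta/2}\}dt\le CE\{|F(Z)||F(Z')|\Delta^{-1/2}e^{-\ell^2\Delta/2}\}.$$
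We have $\Delta\ge1$ w.o.p. Also $E\Delta^{-1}\le Cp$, because $\Gamma$ has three eigenvalues of size at least $1/(2p)$ and three-dimensional marginals of $Z-Z'$ have bounded densities. By Hölder's inequality the last display is negligible. Plancherel's theorem now gives (A.2).

Log-concave variables have exponential tails, so $|y|\le\ell^2$ w.o.p. Moreover,
$$\Pr\{|y|\le\ell^2,\ |u-u_K|(y)>p^{-M-1}\pi_h(y)\}\le p^{M+1}E\int_{|x|\le\ell^2}|u-u_K|\,dx,$$
which is at most $Cp^{-M}$ for large $M'$. We may therefore assume that $|y|\le\ell^2$ and $|u-u_K|(y)\le p^{-M-1}\pi_h(y)$.

The coefficients of $u_K$ are given by the power series identity
$$\sum_kE\{f(Z)H_k(y)\mid h\}\frac{w^k}{k!}=\exp\Big\{(|h|^2-1)\frac{w^2}2+\sum_{k\ge3}\kappa_k[h^k]\frac{w^k}{k!}\Big\}\sum_kc_k(f)\frac{w^k}{k!}.$$
By Lemma 1, the coefficients in the exponent up to order $K$ are $\prec p^{-0.4}$.

Taking $f=1$ shows that w.o.p. the first coordinate of $u_K(y)$ is at least $\varphi(y)/2$. Hence $\varphi(y)\le4\pi_h(y)$. For centered $f$, the identity gives
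$$|\langle b,u_K(y)\rangle|\le C\varphi(y)(1+|y|)^K\sum_{k=1}^K|c_k(f)|.$$
Divide by $\pi_h(y)$, and note that centering $f$ multiplies $|b|$ by at most $Cp$. ■

The next lemma describes the effect of one measurement. Let $V\in\mathbb R^p$ be centered and log-concave, possibly supported on a subspace, with covariance $A$. Let $g\sim N(0,I_p)$ be independent of $V$. Define
$$w=\frac{Ag}{\sqrt{g^\top Ag}},\qquad\zeta=\frac{g^\top V}{\sqrt{g^\top Ag}},\qquad\tilde V=V-w\zeta,$$
$$e=E(\tilde V\mid g,\zeta),\qquad N=E(\tilde V\tilde V^\top\mid g,\zeta)-E(\tilde V\tilde V^\top\mid g).$$
Then $|w|^2\le\|A\|$, $\zeta\prec1$, and
$$E(V\mid g,\zeta)=w\zeta+e,\qquad\operatorname{cov}(V\mid g,\zeta)=A-ww^\top-ee^\top+N. \tag{A.3}$$

**Lemma 3.** *Suppose $\operatorname{tr}A\ge c_1p$ and $\|A\|\le p^{0.01}$. Put $\chi=E(|V|^2V)$. With constants depending only on $c_1$, we have $g^\top Ag\ge c_1p/2$ w.o.p., and:*

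*(a) $E(ee^\top)\preceq Cp^{-2}(\chi\chi^\top+\|A\|^4I)$, $E|e|^2\le C\|A\|^4/p$ and $|e|^2\prec\|A\|^4/p$;*

*(b) if $\|A\|\le2$, then $\|N\|\prec p^{-1/2}$ and $E\|N\|_F^2\le C$.*

*Proof.* Write $V=A^{1/2}Z$, with $Z$ standardized on the range of $A$. Take $h=A^{1/2}g/\sqrt{\operatorname{tr}A}$, so that $\Gamma=A/\operatorname{tr}A$. Then $g^\top Ag=|h|^2\operatorname{tr}A$, which gives the first claim. Also $\tilde V=A^{1/2}\Pi Z$, where $\Pi=I-hh^\top/|h|^2$. Lemma 2 holds simultaneously for all $f$, so we may let $f$ depend on $h$.

(a) For $f(z)=v^\top\Pi z$ we have $c_1(f)=0$ and
$$c_k(f)=\kappa_{k+1}[v,h^k]-|h|^{-2}(v^\top h)\,\kappa_{k+1}[h^{k+1}].$$
The variable $y$ has bounded moments, and $|h|\ge1/2$ w.o.p. Lemmas 1 and 2, with $M$ large in terms of $r$, give
$$\|v^\top E(\Pi Z\mid h,y)\|_r\le C_r\big(|\kappa_3[v,\Gamma]|+\sqrt p\,\gamma^{3/2}|v|\big).$$
Putting $v=A^{1/2}x$ yields
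$$\|x^\top e\|_r\le C_r(|x^\top\chi|+\|A\|^2|x|)/p.$$
By (F1), $|\chi|^2\le\|A\|\operatorname{var}|V|^2\le C\|A\|^3p$. The case $r=2$ gives the matrix bound. Summing over an orthonormal basis gives the other two bounds.

(b) Now $\gamma\le C/p$. The second moment matrix of $Z$ under exponential tilting is $\nabla^2L+\nabla L\nabla L^\top$. So for $f(z)=(v^\top\Pi z)(v'^\top\Pi z)$ we have $c_k(f)=v^\top G_kv'$, where
$$G_k=\Pi\,\kappa_{k+2}[h^k]\,\Pi+\sum_{j=2}^{k-2}\binom kjb_jb_{k-j}^\top,\qquad b_j=\Pi\kappa_{j+1}[h^j].$$
By Lemma 1, the following are $O(p^{-1/2})$ in every $L^r$:
$$|b_j|\ \ (j\ge2),\qquad\|\kappa_{k+2}[h^k]\|_F\ \ (k\ge3),\qquad\|\kappa_4[h^2]-\kappa_4[\Gamma]\|_F .$$
The same lemma gives $\|\kappa_4[\Gamma]\|\le Cp^{-1/2}$ and $E(\kappa_3[h]^2)\preceq CI/p$. Using (F5), we obtain $\|G_k\|\prec p^{-1/2}$, and $\|G_k\|_F$ is bounded in every $L^r$. In Lemma 2, maximizing over unit $v,v'$ gives the first bound on $N$. Summing squares over basis vectors gives the second. ■

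### Proof of Theorem 2

Put $\varepsilon=d/p$. Generate $\mathcal S$ as the span of independent $N(0,I_p)$ vectors $g_1,\dots,g_d$. Let $Q_k$ be the projection onto the orthogonal complement of $g_1,\dots,g_k$. From here on, $\langle\cdot\rangle$ denotes expectation given all the $g_i$, and $E_k$ denotes expectation given $g_1,\dots,g_k$.

One computation is used twice. Let $D$ be a random symmetric matrix that does not involve $g_{k+1},\dots,g_d$. Let $D'$ be an independent copy of $D$ given the $g_i$, and put $W=p^{-1}\langle Dg_{k+1}g_{k+1}^\top D\rangle$. Then $\|W\|_F^2=p^{-2}\langle(g_{k+1}^\top DD'g_{k+1})^2\rangle$, so
$$E_kW=\frac{\langle D^2\rangle}p,\qquad E_k\|W\|_F^2\le\frac{\langle(\operatorname{tr}DD')^2\rangle+2\|\langle D^2\rangle\|_F^2}{p^2},\qquad\|W\|_F^2\prec E_k\|W\|_F^2. \tag{A.4}$$
The last bound is (F3), applied to $g_{k+1}$.

**– The case $d\le p^{0.99}$**

Let $a_k$ and $A_k$ be the mean and covariance of $X$ given $\mathcal F_k=\sigma(g_i,g_i^\top X:i\le k)$. Put $m_k=Q_ka_k$ and $D_k=A_k-Q_k$. Let $w_k,\zeta_k,e_k,N_k$ be the quantities in (A.3) for this conditional law, with $g=g_{k+1}$. Since $A_j=Q_jA_jQ_j$, summing (A.3) gives
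$$D_j=Q_j\sum_{k<j}(N_k-e_ke_k^\top-w_kw_k^\top)Q_j. \tag{A.5}$$
For $j>k$ we have $Q_jg_{k+1}=0$, and so
$$Q_jw_k=Q_jD_kg_{k+1}/(g_{k+1}^\top A_kg_{k+1})^{1/2}. \tag{A.6}$$

*Step 1: $\|D_j\|\prec\sqrt\varepsilon$.* Fix $a\in(0,0.001)$ and put $r=p^a\sqrt\varepsilon\le p^{-0.004}$. Multiply the $k$th summand in (A.5) by $1(\|D_k\|\le r)$. On this event both parts of Lemma 3 apply.

The sum of the $N_k$ then has norm $\prec\sqrt\varepsilon$, by (F5). The sum of the $e_ke_k^\top$ has norm $\prec\varepsilon$. By (A.6) and (A.1), the last sum contributes at most $Cr^2$ w.o.p. The total is below $r$ for all $j$ w.o.p. By induction on $j$, all the indicators equal one. This proves the claim.

It follows that $|Q_{k+1}w_k|\prec\sqrt\varepsilon$ and $|e_k|\prec p^{-1/2}$. Applying (F5) to the martingale differences $Q_{k+1}(w_k\zeta_k+e_k)$ gives $|m_j|^2\prec d\varepsilon$.

*Step 2: reduction to a matrix sum.* We have $\langle m_dm_d^\top\rangle=-\langle D_d\rangle$ and $\langle N_k\rangle=0$. Let $W_k$ be the matrix in (A.4) for $D=D_k$. By (A.5), (A.6) and Lemma 3(a),
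$$E\,\delta(\mathcal S)^2\le C\varepsilon+CE\Big\|\sum_{k<d}W_k\Big\|. \tag{A.7}$$
By Step 1, $\langle D_k^2\rangle\preceq I$ w.o.p., so that $\sum_kE_kW_k\preceq\varepsilon I$ w.o.p.

For symmetric $G$ with $\|G\|_F\le1$,
$$\operatorname{tr}GD_k=E(X^\top Q_kGQ_kX-\operatorname{tr}Q_kG\mid\mathcal F_k)-m_k^\top Gm_k .$$
Given the $g_i$, the first term has second moment at most $4C_0$. For the second term, $\langle m_km_k^\top\rangle\preceq I$ gives $\langle|m_k|^2|Gm_k|^2\rangle\prec d\varepsilon$, uniformly in $G$. Apply these bounds with $G$ proportional to $D_k'$ in (A.4). For every $a>0$ we obtain
$$E_k\|W_k\|_F^2\le p^{-2}(C+p^ad\varepsilon)\langle\|D_k\|_F^2\rangle\quad\text{w.o.p.} \tag{A.8}$$

*Step 3: bounding the sum.* Suppose first that $d\le p^{1/3}$, so that $d\varepsilon\le p^{-1/3}$. In (A.5) the $N_k$ are orthogonal in $L^2$, and the remaining terms have total Frobenius norm $\prec d\varepsilon$. Lemma 3(b) therefore gives $E\|D_k\|_F^2\le Cd$, and (A.8) gives $E\|W_k\|_F^2\le Cd/p^2$. By orthogonality of martingale differences,
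$$E\Big\|\sum_{k<d}(W_k-E_kW_k)\Big\|_F^2\le C\varepsilon^2.$$

Suppose next that $p^{1/3}<d\le p^{0.99}$. Step 1 gives $\|D_k\|_F^2\prec d$. By (A.8) and (A.4),
$$\|W_k\|\prec\varepsilon(d^{-1}+\varepsilon)^{1/2}\le2\varepsilon p^{-0.005}.$$
Item 3 of (F5), with $R=\varepsilon p^{-0.004}$ and $u=p^{0.004}$, gives $\|\sum_kW_k\|\le3\varepsilon$ w.o.p.

In both ranges the right side of (A.7) is at most $C\varepsilon$.

**– The case $d>p^{0.99}$**

Since $\delta\le1$, we may assume that $\varepsilon$ is below a small universal constant. We add side information that bounds the conditional covariance, and withdraw a little of it each time a measurement is added.

Let $U_t-tX$ be an independent standard Brownian motion in $\mathbb R^p$, and let $\mathcal F_{t,k}=\mathcal F_k\vee\sigma(U_r:r\le t)$. Define
$$\Phi(t,k)=I-\langle\operatorname{cov}(X\mid\mathcal F_{t,k})\rangle.$$
This is the covariance of the conditional mean given the $g_i$, so it increases with $t$ and $k$.

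Put $s=\Theta/p$ and $t_k=(2d-k)s$, where the universal constant $\Theta\ge1$ is chosen in Step 4. We take $\varepsilon$ so small that $t_0\le1$ and $d\le p/2$. The constants in Steps 1–3 do not depend on $\Theta$.

Now let $a_k$ and $A_k$ be the mean and covariance of $X$ given $\mathcal F_{t_{k+1},k}$. Let $w_k,e_k$ be the corresponding quantities in (A.3), with $g=g_{k+1}$. Since $t_k\ge p^{-0.01}$, (F4) bounds the norm of every conditional covariance used below by $p^{0.01}$. By (F1), every conditional mean of $X$ has squared length at most $5p$ w.o.p.

*Step 1: Lemma 3 applies.* Let $\mathcal G$ be any sub-$\sigma$-field of the one generated by the $g_i$, $PX$, $(U_r)_{r\le t_0}$ and further independent noise. We claim that $\operatorname{tr}\operatorname{cov}(X\mid\mathcal G)\ge c_1p$ w.o.p., with $c_1$ universal.

Condition on the $g_i$, the extra noise and the Brownian bridge $U_r-rU_{t_0}/t_0$. Then $a=E(X\mid\mathcal G)$ is a function of $PX$ and $U=U_{t_0}/\sqrt{t_0}$. By (F2), the density of $(X,U)$ is at most $C^p$. For $\eta\le1$, Fubini's theorem shows that the set
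$$\{(x,u):\ |Px|\le2\sqrt p,\ |u|\le4\sqrt p,\ |Q\{x-a(Px,u)\}|\le\eta\sqrt p\}$$
has volume at most $C^p\eta^{p/2}$. The first two constraints hold w.o.p. So for a small universal $\eta$, we have $|X-a|>\eta\sqrt p$ w.o.p. The claim follows with $c_1=\eta^2/2$.

*Step 2: concentration of the conditional covariance.* Put $\tilde A_k=A_k-\langle A_k\rangle$. We claim that, for symmetric $G$,
$$\sup_{\|G\|\le1}\langle(\operatorname{tr}G\tilde A_k)^2\rangle\le p^{1.7}\quad\text{w.o.p.} \tag{A.9}$$

Write $t=t_{k+1}$. For $i\le k$, introduce noisy measurements $\tilde y_i=g_i^\top X+p^{1/3}\nu_i$, with independent standard normal $\nu_i$. Let $\mathcal H_i$ be generated by all the $g_l$, the path $(U_r)_{r\le t}$, all the $\tilde y_l$, and the first $i$ exact measurements. Then $b_i=E(X\mid\mathcal H_i)$ is a martingale, and $b_k=a_k$.

Remove $g_i$, $\tilde y_i$ and $g_i^\top X$ from the generators of $\mathcal H_i$. Let $a$ and $A$ be the resulting conditional mean and covariance. By (A.3),
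$$b_i=a+\frac{Ag_i(\tilde y_i-g_i^\top a)}{g_i^\top Ag_i}+\Big(e-\frac{p^{1/3}\nu_iAg_i}{g_i^\top Ag_i}\Big).$$
By Step 1 and Lemma 3, the term in parentheses has squared length $\prec p^{-1/3+0.01}$.

The first two terms give an $\mathcal H_{i-1}$-measurable predictor of $b_i$; replace it by zero if $g_i^\top Ag_i<c_1p/2$. Since $b_{i-1}$ is the best such predictor, $\langle|b_i-b_{i-1}|^2\rangle\prec p^{-1/3+0.01}$. Summing over $i$ gives $\langle|a_k-b_0|^2\rangle\prec p^{2/3+0.01}$. Hence
$$\langle(a_k^\top Ga_k-b_0^\top Gb_0)^2\rangle\le\langle|a_k-b_0|^2|a_k+b_0|^2\rangle\prec p^{5/3+0.01}.$$

The vector $b_0$ is the mean of the law of $X$ reweighted by $\exp(\theta^\top x-x^\top Jx/2)$, where
$$J=tI+p^{-2/3}\sum_{i\le k}g_ig_i^\top,\qquad\theta=U_t+p^{-2/3}\sum_{i\le k}g_i\tilde y_i=JX+J^{1/2}Z'.$$
Given the $g_i$, the vector $Z'$ is standard normal and independent of $X$. The Jacobian of $b_0$ in $\theta$ is a conditional covariance, so its norm is at most $p^{0.01}$. By (A.1), $\|J\|\le Cp^{1/3}$ w.o.p.

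Thus $b_0$ is a $Cp^{1/3+0.01}$-Lipschitz function of $(X,Z')$. By (F1), the variance of $b_0^\top Gb_0$ given the $g_i$ is at most $Cp^{5/3+0.02}$. Finally,
$$\operatorname{tr}GA_k=E(X^\top GX\mid\mathcal F_{t,k})-a_k^\top Ga_k,$$
and the first term has variance at most $Cp$. This proves (A.9).

*Step 3: the information in the measurements.* Put
$$W_k=p^{-1}\langle\tilde A_kg_{k+1}g_{k+1}^\top\tilde A_k\rangle+\langle e_ke_k^\top\rangle .$$
We have $\|\tilde A_k\|\le p^{0.01}$. By (A.4) and (A.9), the first term has norm $\prec p^{-0.14}$. By Lemma 3(a), the second has norm $\prec p^{-0.96}$. So $\|W_k\|\le p^{-0.1}$ w.o.p.

The vector $\chi$ of Lemma 3 is here
$$\chi_k=E\{(X-a_k)(|X|^2-p)\mid\mathcal F_{t_{k+1},k}\}-2A_ka_k .$$
By Hölder's inequality, (F1) and (F3), the second moment matrix of the first term given the $g_i$ is at most $CpI$. Also $A_ka_ka_k^\top A_k\preceq5pA_k^2$ w.o.p. Together with Lemma 3(a) and $\langle\tilde A_k^2\rangle\preceq\langle A_k^2\rangle$, this gives
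$$E_kW_k\preceq Cp^{-1}(I+\langle A_k^2\rangle)\quad\text{w.o.p.}$$
Since $\varepsilon\ge p^{-0.01}$, item 3 of (F5) shows that w.o.p., for all $j\le d$,
$$\sum_{k<j}W_k\preceq C\varepsilon I+\frac Cp\sum_{k<j}\langle A_k^2\rangle. \tag{A.10}$$

*Step 4: interpolation.* Put $\Phi_k=\Phi(t_k,k)$ and $r_k=\|Q_k\Phi_kQ_k\|$. By (A.3), adding a measurement gives
$$\Phi_{k+1}-\Phi(t_{k+1},k)=\langle w_kw_k^\top+e_ke_k^\top\rangle .$$
The increment $U_{t_k}-U_{t_{k+1}}$ is $sX+N(0,sI)$. Conditioning on it explains at least as much covariance as linear regression on it does. Since $s\|A_k\|\le1$,
$$\Phi_k-\Phi(t_{k+1},k)\succeq\langle sA_k^2(I+sA_k)^{-1}\rangle\succeq\tfrac s2\langle A_k^2\rangle .$$

Let $B_k=\langle A_k\rangle-Q_k=-Q_k\Phi(t_{k+1},k)Q_k$. This matrix depends only on $g_1,\dots,g_k$, and $\|B_k\|\le r_k$. For $j>k$ we have $Q_jA_kg_{k+1}=Q_j(\tilde A_k+B_k)g_{k+1}$. Also $g_{k+1}^\top A_kg_{k+1}\ge c_1p/2$ w.o.p. Subtracting the last two displays and summing over $k$, we get w.o.p.
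$$Q_j\Phi_jQ_j\preceq Q_j\Big[\Phi_0+\varepsilon I+\sum_{k<j}\Big\{CW_k-\frac\Theta{2p}\langle A_k^2\rangle+\frac CpB_kg_{k+1}g_{k+1}^\top B_k\Big\}\Big]Q_j ,$$
where $\varepsilon I$ absorbs the negligible terms. Choose $\Theta$ so large that the negative terms cancel the terms $\langle A_k^2\rangle$ coming from (A.10).

It remains to bound $\Phi_0$. We use the known link between the Poincaré inequality and estimation in Gaussian noise; compare [19]. For a unit vector $v$, put $q=E(v^\top X\mid U_{t_0})$ and $\phi(x)=E(q\mid X=x)$. Differentiating the normal density gives $|\nabla\phi(x)|^2\le t_0\operatorname{var}(q\mid X=x)$. By (F1),
$$\operatorname{var}q=E\{v^\top X\,\phi(X)\}\le(C_0t_0\operatorname{var}q)^{1/2}.$$
Hence $\Phi_0\preceq C_0t_0I=2C_0\Theta\varepsilon I$.

We have shown that there is a universal $C_1$ such that w.o.p., for all $j\le d$,
$$r_j\le C_1\varepsilon+\frac Cp\Big\|\sum_{k<j}B_kg_{k+1}g_{k+1}^\top B_k\Big\| .$$
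If $B_k$ is replaced by $B_k1(r_k\le2C_1\varepsilon)$, then (A.1) bounds the last term by $C_2\varepsilon^2$ w.o.p. For $\varepsilon\le C_1/C_2$, induction on $j$ gives $r_j\le2C_1\varepsilon$ for all $j$. Therefore
$$\delta(\mathcal S)^2=\|Q_d\Phi(0,d)Q_d\|\le r_d\le2C_1\varepsilon\quad\text{w.o.p.}$$
Since $\delta\le1$, the bound in expectation follows. Theorem 1 gives the statement about the bias. ■

### Proof of Theorem 3

Put $W=p^{-1/2}\mathbf 1^\top m_{\mathcal S}$ and $q=|PX|^2-d$, and take expectations over both $\mathcal S$ and $X$. Given $\mathcal S$, we have $E(qX_j)=2P_{jj}$. For $i\ne j$, sign symmetry gives $E(P_{ij}P_{jj})=0$. Hence
$$E(Wq)=\frac2{\sqrt p}\sum_{i,j}E(Q_{ij}P_{jj})=\frac{2d(p-d)}{\sqrt p\,(p+2)}\ge\frac d{2\sqrt p}.$$
Hölder's inequality gives $E(Wq)\le\|W\|_1^{1/2}\|W\|_2^{1/2}\|q\|_4$. Here $\|q\|_4\le C\sqrt d$ by (F1) and (F3), and $\|W\|_2\le C\sqrt{d/p}$ by Theorem 2. Thus $E|W|\ge c\sqrt{d/p}$.

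For each fixed $\mathcal S$, the variable $W$ is centered, so $\varrho(W)\ge\frac12\min(\tau,1-\tau)E(|W|\mid\mathcal S)$. Theorem 1 completes the proof. ■

### Proof of Theorem 4

Let $v\perp\mathcal S$ be a unit vector. Let $H(x)=h(Px)$, with $h$ smooth and compactly supported on $\mathcal S$. Then $v^\top\nabla H=0$. The identity $\nabla H=P\nabla H$ gives
$$\partial_iH=\sum_{j\ne i}c_{ij}\partial_jH,\qquad c_{ij}=\frac{P_{ij}}{1-P_{ii}},\qquad\sum_{j\ne i}c_{ij}^2=\frac{P_{ii}}{1-P_{ii}}.$$
Integrate by parts first in $x_i$ and then in $x_j$:
$$E\{v^\top X\,H(X)\}=\sum_iv_iE\{(T_i-1)\partial_iH(X)\}=E\Big\{H(X)\sum_{i\ne j}v_ic_{ij}(T_i-1)s_j\Big\}.$$
The variables $T_i-1$ and $s_j$ are centered, so terms belonging to different unordered pairs $\{i,j\}$ are orthogonal. The last sum therefore has second moment at most $2J\sigma^2\mu/(1-\mu)$. Such functions $H$ are dense among square-integrable functions of $PX$, so $E(v^\top m_{\mathcal S})^2$ obeys the same bound. ■

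### Proof of Corollary 1

Fix $\mathcal S$, and let $(\alpha_0,\beta_0)$ minimize (2.1). The first-order conditions give a subgradient $\xi\in\partial\rho_\tau(Y-\alpha_0-\beta_0^\top X)$ with $E\xi=0$ and $2\beta_0=\lambda E(\xi X)$. In particular $|\beta_0|\le\lambda$.

Let $\xi_i$ be the value of $\xi$ at the $i$th observation $(X^{(i)},Y^{(i)})$, and let $\bar\xi$ be the average of these values. Move the intercept from $\alpha_0$ to the nearest sample $\tau$-quantile of $Y^{(i)}-\beta_0^\top X^{(i)}$. By monotonicity of $\partial\rho_\tau$, there are subgradients $\xi_i'$ at the new intercept such that $\sum_i\xi_i'=0$ and all the differences $\xi_i'-\xi_i$ have one sign.

Then $2\hat\Sigma_n\beta_0-\lambda n^{-1}\sum_i\xi_i'X^{(i)}$ is a subgradient at $\beta_0$ of the sample criterion, minimized over the intercept. Its length is at most
$$2|(\hat\Sigma_n-I)\beta_0|+\lambda\Big|\frac1n\sum_i\xi_iX^{(i)}-E(\xi X)\Big|+\lambda|\bar\xi|\max_i|X^{(i)}| .$$
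Second-moment bounds and (F1) show that this is $\lambda O_P\{(\sqrt p+\log n)/\sqrt n\}$.

By [1], $\hat\Sigma_n\succeq I/2$ with probability tending to one. Strong convexity then gives the same bound for $|\hat\beta_{n,\tau}-\beta_0|$. Theorem 2 bounds $|Q\beta_0|$, and the result follows. ■

## References

[1] Adamczak, R., Litvak, A. E., Pajor, A. and Tomczak-Jaegermann, N. (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *Journal of the American Mathematical Society* **23** 535–561.

[2] Ai, A., Lapanowski, A., Plan, Y. and Vershynin, R. (2014). One-bit compressed sensing with non-Gaussian measurements. *Linear Algebra and its Applications* **441** 222–239.

[3] Balasubramanian, K. and Kasiviswanathan, S. (2026). A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.

[4] Barbier, J., Macris, N., Dia, M. and Krzakala, F. (2020). Mutual information and optimality of approximate message-passing in random linear estimation. *IEEE Transactions on Information Theory* **66** 4270–4303.

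[5] Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

[6] Bobkov, S. G., Chistyakov, G. P. and Götze, F. (2020). Normal approximation for weighted sums under a second-order correlation condition. *The Annals of Probability* **48** 1202–1219.

[7] Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* **22** 366–389.

[8] Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* **8** 233–248.

[9] Chen, Y. and Eldan, R. (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. arXiv:2203.04163.

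[10] Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* **23** 532–569.

[11] Goldstein, L. and Wei, X. (2019). Non-Gaussian observations in nonlinear compressed sensing via Stein discrepancies. *Information and Inference* **8** 125–159.

[12] Hall, P. and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. *The Annals of Statistics* **21** 867–889.

[13] Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geometric and Functional Analysis* **35** 1147–1168.

[14] Kong, E. and Xia, Y. (2014). An adaptive composite quantile approach to dimension reduction. *The Annals of Statistics* **42** 1657–1688.

[15] Leeb, H. (2013). On the conditional distributions of low-dimensional projections from high-dimensional data. *The Annals of Statistics* **41** 464–483.

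[16] Li, B., Artemiou, A. and Li, L. (2011). Principal support vector machines for linear and nonlinear sufficient dimension reduction. *The Annals of Statistics* **39** 3182–3210.

[17] Li, B. and Dong, Y. (2009). Dimension reduction for nonelliptically distributed predictors. *The Annals of Statistics* **37** 1272–1298.

[18] Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *The Annals of Statistics* **17** 1009–1052.

[19] Li, S. and Zadik, I. (2026). Functional inequalities from the fundamental limits of Bayesian estimation. arXiv:2611.05831.

[20] Reeves, G. and Pfister, H. D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Transactions on Information Theory* **65** 2252–2283.

[21] Shin, J., Shin, S. J. and Artemiou, A. (2024). The R package psvmSDR: a unified algorithm for sufficient dimension reduction via principal machines. arXiv:2409.01547.

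[22] Steinberger, L. and Leeb, H. (2018). On conditional moments of high-dimensional random vectors given lower-dimensional projections. *Bernoulli* **24** 565–591.

[23] Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electronic Communications in Probability* **16** 262–270.

[24] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12** 389–434.

[25] Wang, C., Shin, S. J. and Wu, Y. (2018). Principal quantile regression for sufficient dimension reduction with heteroscedasticity. *Electronic Journal of Statistics* **12** 2114–2140.
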